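# LOW-RANK APPROXIMATIONS WITH SPARSE FACTORS: A SHORT PROOF OF THE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLRA algorithm of Zhang, Zha and Simon approximates a matrix by $k$ rank-one terms, each obtained by discarding entries of the leading singular vectors of the current residual. Their main theorem compares its error with that of the truncated singular value decomposition, assuming that the singular vectors are exact and that the squares of the entries discarded at each step sum to at most $2\epsilon^2$, where $\epsilon^2<1/3$. We prove this theorem from a trigonometric identity, a dimension count and the Pythagorean theorem. The proof allows $\epsilon^2<1/2$ and gives a stronger conclusion: the squared Frobenius error exceeds the optimum by at most $4\epsilon^2(1-\epsilon^2)(\sigma_1^2+\cdots+\sigma_k^2)$, where the $\sigma_j$ are the singular values of the matrix. In particular, the term of first order in $\epsilon$ in the original bound can be deleted.

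## 1. Introduction

This note concerns the accuracy that is lost when a low-rank approximation of $A\in\mathbb R^{m\times n}$ is built from sparse vectors. The benchmark is the classical Eckart–Young theorem [1]. We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix.

**THEOREM 1.1.** *Let $A=U\Sigma V^T$ be a singular value decomposition (SVD), with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le k\le\min(m,n)$. Let $U_k$ and $V_k$ consist of the first $k$ columns of $U$ and $V$, and put $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Then $U_k\Sigma_kV_k^T$ minimizes $\|A-B\|_F$ over all $B$ of rank at most $k$, and*

$$\|A-U_k\Sigma_kV_k^T\|_F^2=\sum_{j>k}\sigma_j^2. \tag{1.1}$$

The factors $U_k$ and $V_k$ are usually dense. Algorithm SLRA of Zhang, Zha and Simon [10] computes instead a product $X_kD_kY_k^T$, where $D_k$ is diagonal and a tolerance $\epsilon$ governs the sparsity of $X_k$ and $Y_k$. Suppose that exact singular vectors are used, that $\epsilon^2<1/3$, and that $k<\operatorname{rank}(A)$, so that the quotient below is defined. Their main result [10, Theorem 3.7] is

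$$\|A-X_kD_kY_k^T\|_F\le\sqrt{1+b_k\epsilon}\;\|A-U_k\Sigma_kV_k^T\|_F,\qquad b_k=\frac{\sum_{j=1}^k\sigma_j\sigma_{j+1}}{\sum_{j>k}\sigma_j^2}+O(\epsilon). \tag{1.2}$$

The original proof is the only earlier one known to us. It bounds the singular values of the successive residuals from *above*. This takes four lemmas, an inertia computation for a rank-three update, an inequality for sums of eigenvalues, and recurrences that follow the perturbations through all $k$ steps.

We bound one singular value of each residual from *below*. After $j-1$ steps the residual differs from $A$ by a matrix of rank less than $j$, so its spectral norm is at least $\sigma_j$, however inaccurate those steps were. Step $j$ therefore lowers the squared error by at least a fixed fraction of $\sigma_j^2$. No perturbation has to be carried from one step to the next, and the only theorem of matrix analysis that we need is the existence of the SVD.

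Section 2 reviews earlier work and states the algorithm. Section 3 contains the complete proof of (1.2), in a stronger form. Section 4, which is not needed for that proof, treats approximate singular vectors and variable tolerances. Section 5 closes with two questions.

## 2. Sparse low-rank approximation

There are several ways to obtain factors that are cheap to store. Kolda and O'Leary [4] restrict their entries to $\{-1,0,1\}$, and Stewart [6] forms them from columns and rows of $A$. In [10] they are truncated singular vectors, found one pair at a time by deflation. Inexact deflation has since been studied by Liao, Kim, Barnum and Kyrillidis [5] for eigenvectors, and by Vandchali, Liao and Kyrillidis [8] for low-rank regression. Both papers follow the propagation of errors, and their bounds depend on spectral gaps.

The argument closest to ours is due to Jambulapati, Kumar, Li, Pandey, Pensia and Tian [3, Theorem 1]. They deflate a positive semidefinite matrix by orthogonal projection. Using Cauchy interlacing, they show that if each step captures a given fraction of the largest remaining eigenvalue, then $k$ steps capture that fraction of the sum of the $k$ largest eigenvalues. Their theorem does not cover SLRA, which subtracts rank-one terms from a rectangular matrix and need not produce orthogonal vectors, but our proof follows the same principle.

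Two of our ingredients are also known. The identity (3.2) is standard for greedy algorithms [7], and it appears in [10, Section 4] as a stopping test. The inequality (3.3) is a special case of Weyl's inequalities [9], and we include its usual proof. Our contribution is to observe that these two facts, with a short rank-one estimate, replace the perturbation analysis of [10] and improve its conclusion.

We state the algorithm of [10] with zero-padded vectors, which makes permutation matrices unnecessary.

**Algorithm SLRA.** The input is $A$, an integer $1\le k\le\min(m,n)$, and a tolerance $\epsilon\ge0$ with $\epsilon^2<1/2$. Set $A_0=A$, and for $j=1,\dots,k$ do the following.

1. [Singular vectors] Find unit vectors $u,v$ with $A_{j-1}v=\sigma u$ and $A_{j-1}^Tu=\sigma v$, where $\sigma=\|A_{j-1}\|$.

2. [Sparsify] Obtain $u_+$ and $v_+$ by setting some entries of $u$ and $v$ to zero. The discarded parts $u_-=u-u_+$ and $v_-=v-v_+$ must satisfy
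$$\|u_-\|^2+\|v_-\|^2\le2\epsilon^2. \tag{2.1}$$
Put $x_j=u_+/\|u_+\|$ and $y_j=v_+/\|v_+\|$.

3. [Deflate] Put $d_j=x_j^TA_{j-1}y_j$ and $A_j=A_{j-1}-x_jd_jy_j^T$.

The output is $X_k=[x_1,\dots,x_k]$, $Y_k=[y_1,\dots,y_k]$ and $D_k=\operatorname{diag}(d_1,\dots,d_k)$. Thus $A_k=A-X_kD_kY_k^T$.

Since $2\epsilon^2<1$, the vectors $u_+$ and $v_+$ are nonzero. Any choice of entries satisfying (2.1) is allowed, including the separated and mixed sorting schemes of [10]. If the largest singular value is multiple, any corresponding pair $u,v$ may be used.

## 3. Error analysis

Throughout, $\sigma_j$ denotes the $j$th singular value of the original matrix $A$. We begin with a single step.

**LEMMA 3.1.** *At every step of Algorithm SLRA, $d_j\ge(1-2\epsilon^2)\|A_{j-1}\|$.*

*Proof.* Write $\|u_-\|=\sin\alpha$ and $\|v_-\|=\sin\beta$ with $\alpha,\beta\in[0,\pi/2)$. Then $x_j^Tu=\|u_+\|=\cos\alpha$ and $y_j^Tv=\|v_+\|=\cos\beta$. Hence

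$$x_j=u\cos\alpha+p,\qquad y_j=v\cos\beta+q,$$

where $p\perp u$, $q\perp v$, $\|p\|=\sin\alpha$ and $\|q\|=\sin\beta$. The cross terms $p^TA_{j-1}v=\sigma p^Tu$ and $u^TA_{j-1}q=\sigma v^Tq$ vanish, so

$$d_j=\sigma\cos\alpha\cos\beta+p^TA_{j-1}q\ge\sigma(\cos\alpha\cos\beta-\sin\alpha\sin\beta)=\sigma\cos(\alpha+\beta).$$

By (2.1),

$$\cos(\alpha+\beta)\cos(\alpha-\beta)=1-\sin^2\alpha-\sin^2\beta\ge1-2\epsilon^2>0.$$

Since $0<\cos(\alpha-\beta)\le1$, it follows that $\cos(\alpha+\beta)\ge1-2\epsilon^2$. □

We can now treat any number of steps.

**THEOREM 3.2.** *Run Algorithm SLRA with exact singular vectors and $\epsilon^2<1/2$. Then*

$$\|A-X_kD_kY_k^T\|_F^2\le\sum_{j>k}\sigma_j^2+4\epsilon^2(1-\epsilon^2)\sum_{j=1}^k\sigma_j^2. \tag{3.1}$$

*Proof.* Since $x_j$ and $y_j$ are unit vectors,

$$\|A_j\|_F^2=\|A_{j-1}\|_F^2-2d_j\,x_j^TA_{j-1}y_j+d_j^2=\|A_{j-1}\|_F^2-d_j^2. \tag{3.2}$$

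The first $j$ columns of $V$ span a space of dimension $j$. This space contains a unit vector $z$ orthogonal to the $j-1$ vectors $y_1,\dots,y_{j-1}$. Then $A_{j-1}z=Az-\sum_{i<j}x_id_iy_i^Tz=Az$, and therefore

$$\|A_{j-1}\|\ge\|Az\|\ge\sigma_j. \tag{3.3}$$

Lemma 3.1 now gives $d_j\ge(1-2\epsilon^2)\sigma_j\ge0$. Summing (3.2) over $j$, we obtain

$$\|A_k\|_F^2=\|A\|_F^2-\sum_{j=1}^kd_j^2\le\sum_{j\ge1}\sigma_j^2-(1-2\epsilon^2)^2\sum_{j=1}^k\sigma_j^2.$$

This is (3.1), because $1-(1-2\epsilon^2)^2=4\epsilon^2(1-\epsilon^2)$. □

The theorem of Zhang, Zha and Simon follows, with an explicit remainder and a wider range of $\epsilon$.

**COROLLARY 3.3.** *Under the assumptions of Theorem 3.2, and for $k<\operatorname{rank}(A)$, the bound (1.2) holds with*

$$b_k=\frac{\sum_{j=1}^k\sigma_j\sigma_{j+1}}{\sum_{j>k}\sigma_j^2}+4\epsilon\,\frac{\sum_{j=1}^k\sigma_j^2}{\sum_{j>k}\sigma_j^2}.$$

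*The inequality remains true if the first term of $b_k$ is deleted.*

*Proof.* With or without that nonnegative term, the right side of (3.1) is at most $(1+b_k\epsilon)\sum_{j>k}\sigma_j^2$. Use (1.1) and take square roots. □

REMARK. Nothing is lost inside the $O(\epsilon)$ term. In the proof in [10], this term is $\epsilon\tilde b_k/\sum_{j>k}\sigma_j^2$. There $\tilde b_k$ is $c\sum_{j\le k}\sigma_j^2$ plus nonnegative terms, and the constant $c$ of [10, Lemma 3.5] is at least $4$. So Corollary 3.3 also implies that explicit bound, for every $\epsilon^2<1/3$.

REMARK. Lemma 3.1 sharpens the rank-one estimate in the proof of [10, Theorem 3.1], where the factor is $(1-3\epsilon^2)/(1-\epsilon^2)\le1-2\epsilon^2$. The case $k=1$ of (3.1) therefore contains that theorem as well.

EXAMPLE. The coefficient in (3.1) cannot be lowered for $k=1$. Let $0<\epsilon^2<1/2$, and take

$$u=\begin{bmatrix}\sqrt{1-\epsilon^2}\\ \epsilon\end{bmatrix},\qquad A=2uu^T-I_2.$$

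Both singular values equal $1$, and $Au=A^Tu=u$, so the algorithm may use $u$ and $v=u$. Discarding the smaller entry of each vector satisfies (2.1). It gives $x_1=y_1=(1,0)^T$ and $d_1=1-2\epsilon^2$. By (3.2), the squared error is $2-(1-2\epsilon^2)^2=1+4\epsilon^2(1-\epsilon^2)$, which is equality in (3.1).

## 4. Computational variations

The implementations in [10] compute the singular vectors only approximately, and they may change the tolerance from step to step. The error analysis there covers approximate vectors for $k=1$. Since (3.2) and (3.3) hold for arbitrary unit vectors $x_j$ and $y_j$, a bound for all $k$ requires only a substitute for Lemma 3.1.

**THEOREM 4.1.** *Suppose that step $j$ of Algorithm SLRA uses a tolerance $\epsilon_j\ge0$ with $\epsilon_j^2<1/2$. Suppose also that, in place of exact singular vectors, it uses unit vectors $u,v$ with*

$$(u^TA_{j-1}v)^2\ge(1-\delta_j^2)\|A_{j-1}\|^2,\qquad\delta_j\ge0. \tag{4.1}$$

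*Then*

$$\|A-X_kD_kY_k^T\|_F^2\le\sum_{j>k}\sigma_j^2+\sum_{j=1}^k(2\epsilon_j+\delta_j)^2\sigma_j^2.$$

*Proof.* By (3.2), it suffices to show that $d_j^2\ge\big(1-(2\epsilon_j+\delta_j)^2\big)\sigma_j^2$ for each $j$. If $A_{j-1}=0$, then $\sigma_j=0$ by (3.3), and the claim holds. Otherwise put $C=A_{j-1}/\|A_{j-1}\|$. As in Halmos's dilation of a contraction [2], form the two matrices with $m+n$ rows

$$P=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad Q=\begin{bmatrix}C\\(I_n-C^TC)^{1/2}\end{bmatrix}.$$

Both have orthonormal columns, and $P^TQ=C$.

For unit vectors $a,b$, define

$$s(a,b)=\sqrt{1-(a^Tb)^2}=\|aa^T-bb^T\|_F/\sqrt2.$$

The second expression shows that $s$ obeys the triangle inequality. Hence

$$\begin{aligned}s(Px_j,Qy_j)&\le s(Px_j,Pu)+s(Pu,Qv)+s(Qv,Qy_j)\\&\le\|u_-\|+\delta_j+\|v_-\|\\&\le2\epsilon_j+\delta_j.\end{aligned}$$

The second line uses $x_j^Tu=\|u_+\|$, $y_j^Tv=\|v_+\|$ and (4.1). The third uses (2.1) and the Cauchy–Schwarz inequality. Finally, by (3.3),

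$$d_j^2=(x_j^TCy_j)^2\|A_{j-1}\|^2\ge\big(1-s(Px_j,Qy_j)^2\big)\sigma_j^2\ge\big(1-(2\epsilon_j+\delta_j)^2\big)\sigma_j^2.\qquad\square$$

REMARK. For $M=A_{j-1}\ne0$ and $\sigma=\|M\|$, the measure of accuracy in [10, Theorem 3.2] is

$$\eta=\frac{\|Mv-\sigma u\|+\|M^Tu-\sigma v\|}{2\sigma}.$$

Each norm in the numerator is at least $\sigma-u^TMv$, so $u^TMv\ge(1-\eta)\sigma$. Thus (4.1) holds with $\delta_j=\sqrt{2\eta}$. If $\eta=O(\epsilon^2)$ and $\epsilon_j\le\epsilon$ at every step, the excess squared error is still $O(\epsilon^2)\sum_{j\le k}\sigma_j^2$. This extends to all $k$ the balance between $\eta$ and $\epsilon$ that [10] derives for one step.

## 5. Concluding remarks

With exact singular vectors and $\epsilon^2<1/2$, step $j$ of Algorithm SLRA lowers the squared error by $d_j^2$, and $d_j\ge(1-2\epsilon^2)\sigma_j$. The main theorem of [10] follows by summation, without its first-order term. Two questions are not settled here: 1) What is the best coefficient in (3.1) for a given $k>1$? Our example treats only $k=1$. 2) How does SLRA compare with the best approximation whose factors have the same number of nonzero entries? Like those of [10], our bounds use the truncated SVD as the benchmark and do not say how sparse the factors will be.
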